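\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1.4in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{corollary}[example]{Corollary}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{definition}[example]{Definition}
\newtheorem{assumption}[example]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{tr}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Noise-Tail Threshold for Invariant Risk Minimization\\ on Its Motivating Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

An effect of a target can predict it far better than its causes do, until somebody intervenes on that effect.
Invariant Risk Minimization (IRM) \cite{irm} guards against this danger by accepting only those representations whose optimal classifier is shared by all training environments.
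The protection depends on how many environments we have.
For linear representations, the known bounds grow linearly with the dimension of the problem \cite{irm,rosenfeld,wald}.

Imagine predicting the level of a river from the rainfall upstream and from a gauge that reads the level with a small error.
Rainfall is a cause and the reading is an effect.
We collect data in several seasons, some more turbulent than others.
The best linear correction to the gauge depends on the turbulence, so two seasons are enough for linear IRM to discard the gauge.
In mathematical form, this is the first example of Arjovsky, Bottou, Gulrajani and Lopez-Paz \cite{irm}.
They use it to argue that invariance extrapolates, and they leave open how many environments are needed once the representation is nonlinear \cite[Section 4.2]{irm}.

We study that question on the same example, with arbitrary measurable representations and classifiers, the squared loss, and unlimited data.
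There are only two inputs, yet the number of environments needed is unbounded.
It is set by the probability that the gauge makes a gross error.

\paragraph{Contributions}
Let the $m$ training environments have variances between $\sigma^2$ and $2\sigma^2$.
Let the error of the spurious feature have finite variance and a density proportional to $e^{-\psi(|s|)}$, where $\psi$ is nondecreasing and satisfies a doubling condition.
If $m\ll\psi(\sigma)^2$, we construct an exactly invariant predictor whose training risk is a vanishing fraction of the causal risk.
Every near-minimizer of IRM is then worse than the null predictor in some test environment.
If $m\gg\psi(\sigma)^2$, we prove that no invariant predictor beats the causal risk by more than a vanishing fraction.
Both statements hold wherever the variances are placed in the interval.
For this example, then:
\begin{center}
\emph{The number of environments needed to cancel the advantage of the spurious feature is the square of the surprisal of a gross error in that feature.}
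\end{center}
With the Gaussian noise of \cite{irm}, this number is of order $\sigma^4$.

Section~\ref{sec:setup} presents the example and reviews earlier work.
Section~\ref{sec:threshold} derives the threshold, and shows that with bounded symmetric noise and large $\sigma$ no finite number of these environments is enough.
Section~\ref{sec:infinite} shows that, for the densities above, infinitely many environments do single out the causal predictor.
It also shows that, for large $\sigma$, one irrelevant input destroys this guarantee.
Section~\ref{sec:outlook} discusses the limits of these results.
All proofs are in the appendices.

\section{Two variables, many environments}
\label{sec:setup}

\begin{example}\label{ex:main}
In environment $v>0$, we predict $Y$ from $X=(X_1,X_2)$, where
\begin{align*}
X_1&\leftarrow \mathcal N(0,v),\\
Y&\leftarrow X_1+\epsilon,\qquad \epsilon\sim\mathcal N(0,v),\\
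X_2&\leftarrow Y+N.
\end{align*}
The variables $X_1,\epsilon,N$ are independent.
The law of $N$ is symmetric, does not depend on $v$, and satisfies $0<\EE N^2<\infty$.
\end{example}

Unless stated otherwise, $\sigma\ge1$ and the training set $\Etr\subset[\sigma^2,2\sigma^2]$ consists of $m\ge1$ distinct variances.
Example~1 of \cite{irm} has $N\sim\mathcal N(0,1)$ and $\Etr=\{10,20\}$.
We write $\EE_v$ for expectation in environment $v$, abbreviate $f(X)$ to $f$, and set $R^v(f)=\EE_v(Y-f)^2$.
The null predictor has risk $2v$, the causal predictor $X_1$ has risk $v$, and the spurious predictor $X_2$ has risk $\EE N^2$.

\begin{definition}\label{def:inv}
A Borel predictor $f$ is \emph{invariant} across a set of environments $\mathcal E$ if $\EE_v f^2<\infty$ and $\EE_v[Y\mid f]=f$ for every $v\in\mathcal E$.
IRM minimizes $\sum_{v\in\Etr}R^v(f)$ over the predictors invariant across $\Etr$.
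\end{definition}

This is the definition of \cite{irm} when the representation $\Phi$ and the classifier $w$ are unrestricted.
If $w$ is optimal on top of $\Phi$ in environment $v$, then $f=w\circ\Phi$ equals $\EE_v[Y\mid\Phi]$, and the tower property gives $\EE_v[Y\mid f]=f$.
For the converse, take $\Phi=f$ and let $w$ be the identity.
The reading of invariance as calibration in every environment is developed in \cite{wald}.
An invariant predictor satisfies
\begin{equation}\label{eq:pyth}
\EE_v[(Y-f)f]=0,\qquad R^v(f)=2v-\EE_vf^2 .
\end{equation}

The linear case takes one line.
Let $U=X_2-X_1=\epsilon+N$.
For $f=\theta_1X_1+\theta_2U$,
\[
\EE_v[(Y-f)f]=v(\theta_1-\theta_1^2+\theta_2-\theta_2^2)-\theta_2^2\,\EE N^2 .
\]
If this vanishes at two values of $v$, then $\theta_2=0$ and $\theta_1\in\{0,1\}$, so linear IRM returns $X_1$.
Four lines of earlier work bear on what happens beyond this calculation.

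First, the positive results in \cite{irm,rosenfeld,wald} assume linear representations and environments in general position.
The lower bounds for IRM in \cite{rosenfeld,chen} are linear in the number of spurious coordinates, which here is one.

Second, Rosenfeld, Ravikumar and Risteski \cite{rosenfeld} study nonlinear representations in a Gaussian classification model.
They construct a near-optimal point of the penalized objective that agrees with the desired predictor on most of the training distribution and fails on distant test data.
This is the closest precedent for our lower bound.
Our predictor meets the constraints exactly and has much lower risk than the causal one.
The failure therefore extends to all near-minimizers, and it occurs without any change in the distribution of the inputs.

Third, Kamath, Tangella, Sutherland and Srebro \cite{kamath} show that IRM with a \emph{linear classifier} can fail with infinitely many environments, on two-bit problems that the unrestricted version solves.
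They also show that unrestricted IRM can choose badly among truly invariant predictors, and that training invariance need not transfer in general.
We measure how many environments the unrestricted version needs on a problem that the linear version solves with two.

Fourth, Toyota and Fukumizu \cite{toyota} prove out-of-distribution optimality for a nonlinear, distributional form of IRM.
They assume that all training invariances hold in all environments, so they do not count environments.

We know of no earlier bound, upper or lower, that ties the number of environments to the tails of the noise.

\section{The threshold}
\label{sec:threshold}

\subsection{Making the spurious feature invariant}

Our first result says that a feature which rarely errs on the scale of the target can be made exactly invariant at little cost.

\begin{theorem}\label{thm:construct}
In Example~\ref{ex:main}, let $n\ge2$ be an integer such that
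\[
\EE\big[\,|N|\,\one\{|N|>\sigma/n^2\}\big]\le\sigma\,e^{-12n^2\sqrt m}.
\]
Then some predictor $f$ with finitely many values is invariant across $\Etr$ and has $R^v(f)\le71\sigma^2/n$ for all $v\in\Etr$.
\end{theorem}

The construction begins by making the spurious feature noisier.
Draw an independent copy $N'$ of $N$, and predict from $W=X_2+N'$.
Since $N$ and $N'$ are exchangeable, the observable quantity $X_2-N'$ has the same conditional mean as $Y$ given $W$, in every environment.
We borrow this device from self-supervised denoising \cite{noisier}.

Next, we shrink $W$ slightly toward zero.
Unless $N'$ is large, our prediction is now smaller in magnitude than the stand-in $X_2-N'$.
We cancel this bias exactly, in all environments at once, by occasionally predicting with a random sign.
What remains is the tiny bias due to large $N'$.
Cancelling it in $m$ given environments amplifies it by a factor of only $e^{O(n^2\sqrt m)}$.
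Finally, a classical purification theorem \cite{dww} removes the randomness.

If $|N|\le b$ and $\sigma\ge4b$, the hypothesis holds with $n=\lfloor\sqrt{\sigma/b}\rfloor$ for every $m$.
So, with bounded noise, every finite training set admits an invariant predictor of risk $O(\sigma^{3/2}b^{1/2})$, while the causal risk is at least $\sigma^2$.

\subsection{A matching converse}

To show that the construction stops working at the right place, we need some regularity in the tails.

\begin{assumption}\label{as:tails}
The noise $N$ has density $p(s)=p_0e^{-\psi(|s|)}$, where $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and, for some $\beta\ge1$,
\[
\psi(\ell s)\le\ell^\beta\psi(s)\qquad\text{for all }\ell\ge1,\ s\ge0 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Consider Example~\ref{ex:main} under Assumption~\ref{as:tails}, and let $\alpha\in(0,1)$.
There are constants $c,C>0$, depending only on $\alpha$ and the law of $N$, such that the following holds for all $\sigma\ge1$ and all $\Etr\subset[\sigma^2,2\sigma^2]$ of size $m$.
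\begin{enumerate}
\item[(i)] If $m\le c\,\psi(\sigma)^2$, some predictor $f$ invariant across $\Etr$ has $R^v(f)\le\alpha v$ for all $v\in\Etr$.
\item[(ii)] If $m\ge C\,\psi(\sigma)^2$, every predictor $f$ invariant across $\Etr$ satisfies, for all $v\in\Etr$,
\[
\EE_v(f^2-X_1^2)_+\le\alpha v,\qquad\text{and hence}\qquad R^v(f)\ge(1-\alpha)v .
\]
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Noise $N$ & Linear IRM & Unrestricted IRM\\
\midrule
Student, more than two degrees of freedom & $2$ & $\Theta(\log^2\sigma)$\\
Laplace & $2$ & $\Theta(\sigma^2)$\\
Gaussian & $2$ & $\Theta(\sigma^4)$\\
Density proportional to $e^{-|s|^\nu}$, $\nu>0$ & $2$ & $\Theta(\sigma^{2\nu})$\\
Bounded and symmetric & $2$ & no finite number\\
\bottomrule
\end{tabular}
\caption{Environments in $[\sigma^2,2\sigma^2]$ needed in Example~\ref{ex:main} to force the IRM training risk above a fixed fraction of the causal risk, as $\sigma\to\infty$.}
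\label{tab:rates}
\end{table}

Table~\ref{tab:rates} lists some cases.
The proof of (ii) explains the square.
Invariance in $m$ environments implies approximate invariance in the unseen environment of variance $\sigma^2/K$, with an error of about $e^{-m/(2K)}$.
Suppose that $K\gg\psi(\sigma)$.
In that quiet environment, a gap of size $\sigma$ between $X_2$ and $X_1$ is best explained by $N$, so $X_2$ is of almost no use for prediction.
Typical training inputs have density $e^{-\Theta(K)}$ there, so the conclusion carries back to them when $K\ll\sqrt m$.
A suitable $K$ exists precisely when $m\gg\psi(\sigma)^2$.

\subsection{Consequences out of distribution}

The \emph{mirror} of environment $v$ is obtained by the intervention $X_2\leftarrow2X_1-Y+N$.
This intervention is valid in the sense of \cite{irm}, and it leaves the law of $X$ unchanged.
In the mirror, the causal and null predictors still have risks $v$ and $2v$.

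\begin{corollary}\label{cor:ood}
In the setting of Theorem~\ref{thm:main}(i), let $f$ be a feasible predictor within $\alpha\sum_{v\in\Etr}v$ of the infimum of IRM.
Then, for some $v\in\Etr$, its risk in the mirror of $v$ is at least $(2-\sqrt{2\alpha})^2v$.
The same holds for the IRMv1 objective
$\sum_{v\in\Etr}\big(R^v(f)+\lambda\,|\partial_wR^v(wf)|_{w=1}|^2\big)$
over all square-integrable $f$, for every $\lambda\ge0$.
\end{corollary}

For small $\alpha$, this is nearly twice the risk of predicting zero.
Enlarging the class of classifiers, as suggested in \cite[Section 4.2]{irm}, cannot exclude our predictor, which already passes the test against every measurable classifier.
No general position condition on the variances can exclude it either, because Theorem~\ref{thm:main} covers every placement.

\section{Infinitely many environments}
\label{sec:infinite}

With unlimited environments, the approximate statement in Theorem~\ref{thm:main}(ii) becomes exact identification.

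\begin{theorem}\label{thm:infinite}
Consider Example~\ref{ex:main} under Assumption~\ref{as:tails}, and let $f$ be invariant across an infinite set $\mathcal E\subset[\sigma^2,2\sigma^2]$.
Then $|f|\le|X_1|$ almost everywhere.
Moreover, $R^v(f)>v$ for every $v\in\mathcal E$, unless $f=X_1$ almost everywhere.
\end{theorem}

This success depends on the cause being a scalar.
Append to $X$ an input $X_3\sim\mathcal N(0,vI_k)$, independent of $(X_1,\epsilon,N)$.
Up to a rotation, this is the same as giving $Y$ an isotropic $(k+1)$-dimensional cause with a unit coefficient vector.
Within each environment, $X_3$ carries no information about $Y$.

\begin{theorem}\label{thm:extra}
There are constants $\kappa_k<1$ for $k\ge1$, with $\kappa_k\to0$ as $k\to\infty$, such that the following holds in Example~\ref{ex:main} with $X_3$ appended.
If $\sigma$ is large enough, depending on $k$ and $\EE|N|$, then some predictor $f(X_1,X_2,X_3)$ is invariant across \emph{all} $v\in(0,\infty)$ and has
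\[
R^v(f)\le\kappa_kv\qquad\text{for all }v\in[\sigma^2,2\sigma^2].
\]
\end{theorem}

The predictor follows $X_2$ when $\|X_3\|$ lies in a certain range, and otherwise mostly follows $X_1$.
It repairs its bias separately on each sphere $\|(X_1,X_3)\|=s$, where the conditional law of $(X_1,X_3)$ does not depend on $v$.
This way of eliminating a parameter comes from the classical construction of similar tests \cite[Chapter 4]{lehmann}.

\section{What remains: a short dialogue}
\label{sec:outlook}

\noindent\textsc{Noor.}
Does any of this settle the original pair of variances, $10$ and $20$?

\smallskip\noindent\textsc{Teo.}
No, the constants are too poor.
The theorems describe what happens as the spurious feature becomes more accurate relative to the target.

\smallskip\noindent\textsc{Noor.}
And above the threshold, is the solution close to $X_1$?

\smallskip\noindent\textsc{Teo.}
That is not proved.
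Theorem~\ref{thm:main}(ii) controls its risk and its magnitude.
The sign is settled only in Theorem~\ref{thm:infinite}, so recovering $X_1$ itself might take even more environments.

\smallskip\noindent\textsc{Noor.}
All of these environments vary a single parameter.
Could a better experiment replace them?

\smallskip\noindent\textsc{Teo.}
Yes.
Pair environment $v$ with the intervention $X_2\leftarrow X_1+\epsilon'+N$, where $\epsilon'$ is an independent copy of $\epsilon$.
The law of $X$ stays the same, and invariance now forces $f=\EE_v[X_1\mid f]$.
By \eqref{eq:pyth}, $R^v(f)=v+\EE_v(f-X_1)^2$, so two environments suffice.
But to design that experiment, I had to know which input was the effect.

\smallskip\noindent\textsc{Noor.}
Then I would like to know what smoothness buys.
Our predictors are exactly invariant, but they are only measurable.
Somewhere between linear and measurable, the count has to climb from $2$ to $\psi(\sigma)^2$.

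\appendix

\section{Auxiliary results}

Throughout the appendices we divide all variables and predictions by $\sigma$, unless we say otherwise.
Then $\Etr\subset[1,2]$, and $N$ stands for the rescaled noise.
For $v\in[1,2]$ we have $\EE_vY^2\le4$ and $\EE_vY^4\le48$.
In every environment, $(X,Y)$ and $(-X,-Y)$ have the same law.
We write $\EE[Z;A]$ for $\EE[Z\one_A]$.

\begin{theorem}[Dvoretzky, Wald and Wolfowitz \cite{dww}]\label{thm:dww}
Let $\mu_1,\dots,\mu_I$ be finite atomless measures on a measurable space, and let $\pi_1,\dots,\pi_J$ be nonnegative measurable functions that sum to one.
There is a measurable partition $A_1,\dots,A_J$ with $\mu_i(A_j)=\int\pi_j\,d\mu_i$ for all $i,j$.
\end{theorem}

The first lemma bounds the cost of repairing a bias in $m$ environments.
Its proof uses the M\"untz--Legendre basis \cite{bez}.

\begin{lemma}\label{lem:repair}
Let $T\ge1$ and $0\le t\le T/2$, and let $r:\RR\to\RR$ be bounded and Borel.
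There is a Borel function $c\ge0$ such that
\[
\EE_v[(X_1-t)c(X_1)]=\EE_v\,r(X_1)\quad\text{for all }v\in\Etr,
\]
and $\|c\|_\infty\le12\,T\,e^{(6+2T^2)\sqrt m}\,\|r\|_\infty$.
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_m\in[1/4,1/2]$ be the numbers $1/(2v)$, $v\in\Etr$.
Let $\mathcal S$ be the real span of the functions $e^{-\lambda_js}$, with the norm of $L^2(0,\infty)$.
Let $\phi_j\in\operatorname{span}\{e^{-\lambda_is}:i\le j\}$ have Laplace transform
\[
\hat\phi_j(z)=\frac{\sqrt{2\lambda_j}}{z+\lambda_j}\prod_{i<j}\frac{z-\lambda_i}{z+\lambda_i}.
\]
These functions are orthogonal because $\hat\phi_j(\lambda_i)=0$ for $i<j$, and they have unit norm by Plancherel's theorem.
By the residue theorem, for every real $s$,
\[
\phi_j(s)=\frac1{2\pi i}\oint_{|z|=\sqrt m}\hat\phi_j(z)e^{zs}\,dz .
\]
On this circle $|z+\lambda_i|\ge\sqrt m/2$, so each factor of the product has modulus at most $1+2/\sqrt m$.
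Hence $|\phi_j(s)|\le2e^{(2+|s|)\sqrt m}$.

Put $\Lambda=e^{(3+T^2)\sqrt m}$.
The Cauchy--Schwarz inequality and $2\sqrt m\le e^{\sqrt m}$ give
\begin{equation}\label{eq:eval}
|P(s)|\le\Lambda\|P\|\qquad\text{for all }P\in\mathcal S
\end{equation}
when $s\in[-T^2,0]$.
The bound also holds for $s>0$: apply it at $0$ to $P(s+\cdot)\in\mathcal S$, whose norm is at most $\|P\|$.

By \eqref{eq:eval}, the functional $P\mapsto\int_{-T}^Tr(x)P(x^2-T^2)\,dx$ has norm at most $2T\Lambda\|r\|_\infty$.
Let $H\in\mathcal S$ represent it.
By \eqref{eq:eval} again, $|H|\le2T\Lambda^2\|r\|_\infty$ on $[0,\infty)$.
For $x\ge T$ define
\[
h(x)=r(x)+r(-x)+2xH(x^2-T^2).
\]
Taking $P(s)=e^{-\lambda_js}$ and substituting $s=x^2-T^2$, we obtain
\[
\int_T^\infty h(x)e^{-\lambda_jx^2}dx=\int_\RR r(x)e^{-\lambda_jx^2}dx\qquad(j\le m).
\]
Set $c=0$ on $(-T,T)$.
For $x\ge T$ set $c(x)=h_+(x)/(x-t)$ and $c(-x)=h_-(x)/(x+t)$, where $h_\pm$ are the positive and negative parts of $h$.
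Then $(x-t)c(x)+(-x-t)c(-x)=h(x)$, which proves the identity.
Since $x\pm t\ge x/2$, we have $\|c\|_\infty\le(4+8T\Lambda^2)\|r\|_\infty\le12T\Lambda^2\|r\|_\infty$.
\end{proof}

The second lemma measures how far $m$ constraints extrapolate.

\begin{lemma}\label{lem:extrapolate}
Let $h$ be a Borel function of $(X_1,X_2,Y)$ with $|h|\le A(1+|Y|)$.
If $\EE_vh=0$ for $m$ distinct values $v\in[1,2]$, then for all $K\ge1$,
\[
|\EE_{1/K}\,h|\le C_1AK\,e^{-m/(2K)},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $H(x,y)=\EE\,h(x,x+y+N,x+y)$ and
\[
G(z)=\iint H(x,y)e^{-z(x^2+y^2)/2}\,dx\,dy .
\]
For real $z>0$ we have $\EE_{1/z}h=zG(z)/(2\pi)$.
The function $G$ is holomorphic on $\operatorname{Re}z>0$, is bounded by $C_1A$ on $\operatorname{Re}z\ge1/4$, and has distinct zeros $z_1,\dots,z_m\in[1/2,1]$.
Each Blaschke factor $(z-z_j)/(z+z_j-1/2)$ has modulus one on the line $\operatorname{Re}z=1/4$ and tends to one at infinity.
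Dividing $G$ by their product and applying the maximum principle gives
\[
|G(K)|\le C_1A\prod_{j=1}^m\frac{K-z_j}{K+z_j-1/2}\le C_1A\Big(1-\frac1{2K}\Big)^m.\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:construct}}

Put $\delta=n^{-2}$ and $\tau=\EE[|N|;|N|>\delta]$, so that $\tau\le e^{-12n^2\sqrt m}$.
Let $\mathcal T=\{i\delta:i=n,\dots,n^3\}\subset[1/n,n]$.
The predictor will take the values $0$ and $\pm t$ for $t\in\mathcal T$.
To each $t$ we attach the cell $I_t=[t+2\delta,t+3\delta)$.
Let $N'$ be an independent copy of $N$, and let $W=X_2+N'$.

\paragraph{Step 1: the bias at one level.}
Define
\begin{align*}
a_t(z)&=\PP(z+N'\in I_t),\\
g_t(z)&=\EE[z-N'-t;\ z+N'\in I_t,\ |N'|\le\delta],\\
e_t(z)&=\EE[z-N'-t;\ z+N'\in I_t,\ |N'|>\delta].
\end{align*}
Writing $z-N'-t=(z+N'-t)-2N'$ shows that
\[
0\le g_t\le5\delta\,a_t,\qquad|e_t|\le5\tau .
\]
Exchanging $N$ and $N'$ leaves $W$ unchanged, so $\EE_v[N;W\in I_t]=\EE_v[N';W\in I_t]$.
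Since $Y=X_2-N$, it follows that, for every $v$,
\begin{equation}\label{eq:bias}
\EE_v[(Y-t)a_t(X_2)]=\EE_v[X_2-N'-t;\,W\in I_t]=\EE_vg_t(X_2)+\EE_ve_t(X_2).
\end{equation}

\paragraph{Step 2: cancelling the bias.}
The function $b_t(z)=(g_t(z)+g_t(-z))/(2t)$ is even and nonnegative.
By symmetry $\EE_v[Yb_t(X_2)]=0$, and so, for every $v$,
\begin{equation}\label{eq:mirror}
\EE_v[(Y-t)b_t(X_2)]=-\EE_vg_t(X_2).
\end{equation}
Next, $Y$ has the law of $\sqrt2X_1$.
Apply Lemma~\ref{lem:repair} with $T=2n$ and $r(x)=-\EE\,e_t(\sqrt2x+N)$.
Since $\EE_v[Y\mid X_1]=X_1$, we obtain $c_t\ge0$ with
\begin{equation}\label{eq:repair}
\EE_v[(Y-t)c_t(X_1)]=-\EE_ve_t(X_2)\qquad(v\in\Etr).
\end{equation}
For $n\ge2$, its size is
\[
\|c_t\|_\infty\le120\,n\,e^{(6+8n^2)\sqrt m}\,\tau\le120\,n\,e^{6-4n^2}\le n^{-4}.
\]
Let $k_t(x)=a_t(x_2)+b_t(x_2)+c_t(x_1)$.
Adding \eqref{eq:bias}, \eqref{eq:mirror} and \eqref{eq:repair} gives $\EE_v[(Y-t)k_t(X)]=0$ for all $v\in\Etr$.

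\paragraph{Step 3: assembling the predictor.}
The cells $\pm I_t$ are disjoint, so $\sum_t(a_t(z)+a_t(-z))\le1$.
Using $t\ge1/n$ and $|\mathcal T|\le n^3$, we get
\[
\sum_{t\in\mathcal T}\big(k_t(x)+k_t(-x)\big)\le1+\frac5n+\frac2n .
\]
Set $\pi_{\pm t}(x)=\frac n{n+7}k_t(\pm x)$ and $\pi_0=1-\sum_t(\pi_t+\pi_{-t})\ge0$.
For each level $s\in\{0\}\cup\pm\mathcal T$ and each $v\in\Etr$ we have $\EE_v[(Y-s)\pi_s(X)]=0$.
For positive $s$ this is Step~2, for negative $s$ it follows by symmetry, and for $s=0$ it holds because $\pi_0$ is even.

Apply Theorem~\ref{thm:dww} to the functions $\pi_s$ and the $3m$ measures $\PP_v(X\in\cdot)$ and $\EE_v[Y_\pm;X\in\cdot\,]$.
These measures are atomless because $X_1$ has a density.
Let $f=s$ on the resulting set $A_s$.
For $v\in\Etr$ we then have $\EE_v[Y-s;f=s]=0$ and $\PP_v(f=s)=\EE_v\pi_s(X)$.
In particular, $f$ is invariant across $\Etr$.

\paragraph{Step 4: the risk.}
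Let $Q=\pm t$ on $\pm I_t$, and $Q=0$ elsewhere.
Since $k_t\ge a_t$, we have $\EE_vf^2\ge\frac n{n+7}\EE_vQ(W)^2$.
The event $\{|N|\le\delta,|N'|\le\delta\}$ is independent of $Y$ and has probability at least $1-2\tau/\delta\ge1-1/n$.
On this event, if $3/n\le|Y|\le n$, then $|W|$ lies in a cell and $|Q(W)|\ge|Y|-5\delta\ge0$.
Therefore $\EE_vf^2\ge\frac{n-1}{n+7}J$, where
\[
J=\EE_v\big[(|Y|-5\delta)^2;\ 3/n\le|Y|\le n\big]\ge2v-\frac{9+48+20}{n^2}\ge2v-\frac{39}n .
\]
The three losses come from small $|Y|$, large $|Y|$, and the term $10\delta|Y|$.
As $J\le4$, we get $\EE_vf^2\ge J-32/n\ge2v-71/n$.
Equation~\eqref{eq:pyth} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first record two facts, in the original units.
We have $\psi(1)>0$, since otherwise $\psi$ would vanish identically.
Also $\int\sqrt p<\infty$, by the Cauchy--Schwarz inequality with weight $1+s^2$.
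Thus $C_0=\EE e^{\psi(|N|)/2}$ is finite, and
\begin{equation}\label{eq:tail}
\PP(\psi(|N|)\ge y)\le C_0e^{-y/2}.
\end{equation}

\paragraph{Part (i).}
We stay in the original units and take $n=\lceil71/\alpha\rceil$.
Assumption~\ref{as:tails} gives $\psi(\sigma/n^2)\ge n^{-2\beta}\psi(\sigma)$.
By Cauchy--Schwarz and \eqref{eq:tail},
\[
\EE[|N|;|N|>\sigma/n^2]\le(C_0\EE N^2)^{1/2}\exp\big(-n^{-2\beta}\psi(\sigma)/4\big).
\]
If $1\le m\le c\,\psi(\sigma)^2$ and $c$ is small enough, the right side is at most $e^{-12n^2\sqrt m}$.
Since $\sigma\ge1$, Theorem~\ref{thm:construct} applies.

\paragraph{Part (ii).}
Take any sequence of triples $(\sigma,\Etr,f)$, with $f$ invariant across $\Etr$, along which $m/\psi(\sigma)^2\to\infty$.
It suffices to show that, after rescaling, $\max_{v\in\Etr}\EE_v(f^2-X_1^2)_+\to0$.
The risk bound then follows from \eqref{eq:pyth}.

Let $\Psi=\psi(\sigma)$, which is bounded away from zero.
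From now on $p$ and $\psi$ refer to the rescaled noise, so that $\psi(1)=\Psi$.
The doubling condition and \eqref{eq:tail} hold with the same $\beta$ and $C_0$.
Because $\sigma\ge1$, we have $p(s)\ge p_0e^{-\psi(|s|)}$, and $\EE N^2$ stays bounded.
Put $K=(\Psi\sqrt m)^{1/2}$, so that
\[
K\to\infty,\qquad K/\Psi\to\infty,\qquad m/K^2\to\infty .
\]
Call a quantity \emph{negligible} if it is $O(e^{-MK})$ for every fixed $M$.

In Steps 1 and 2, $\PP$ and $\EE$ refer to the environment $v=1/K$.
There, $U=\epsilon+N$ is independent of $X_1$ and has density
\begin{equation}\label{eq:q}
q(u)=\EE\,p(u-\epsilon)\ge\PP(|\epsilon|\le1)\,p(|u|+1)\ge\tfrac12\,p(|u|+1).
\end{equation}
The regression function is $\eta=\EE[Y\mid X]=X_1+\xi(U)$, where $\xi(u)=\EE[\epsilon\,p(u-\epsilon)]/q(u)$.
Fix $\gamma>0$.

\paragraph{Step 1: the spurious feature hardly moves the regression function.}
We claim that, for each fixed $M$, eventually
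\begin{equation}\label{eq:xi}
|\xi(u)|\le\gamma\qquad\text{for all $u$ with }\psi(|u|+1)\le MK .
\end{equation}
Take such a $u$.
Put $b=|u|+1$ and $\Gamma=(K/\Psi)^{1/(2\beta)}$, which tends to infinity.
If $b\le\Gamma$, then $\psi(b)\le\Gamma^\beta\Psi=\sqrt{K\Psi}$.
If $b>\Gamma$, let $y\in\RR$ and $\rho=(1+|y|)/b$.
Then $|u-y|\ge(1-\rho)b$, and the doubling condition gives
\[
\psi(|u-y|)\ge(1-\rho)_+^\beta\,\psi(b)\ge(1-\beta\rho)\psi(b).
\]
In both cases, for all $y$,
\[
\psi(b)-\psi(|u-y|)\le\theta K(1+|y|),\qquad\theta:=\sqrt{\Psi/K}+\beta M/\Gamma\to0 .
\]
Together with \eqref{eq:q}, this yields
\[
|\xi(u)|\le\frac\gamma2+2\,\EE\big[|\epsilon|\,e^{\theta K(1+|\epsilon|)};\ |\epsilon|>\gamma/2\big].
\]
Eventually $\theta(1+|y|)\le y^2/4$ for all $|y|>\gamma/2$.
The last term is then at most $\sqrt K\int_{|y|>\gamma/2}|y|e^{-Ky^2/4}dy$, which tends to zero.
This proves \eqref{eq:xi}.

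Next,
\[
\psi(|U|+1)\le\max\big\{2^\beta\psi(|N|),\ 2^\beta(1+|\epsilon|)^\beta\Psi\big\}.
\]
By \eqref{eq:tail}, the first entry exceeds $MK$ with probability at most $C_0\exp(-2^{-\beta-1}MK)$.
The second exceeds $MK$ only if $|\epsilon|$ passes a threshold that tends to infinity, and this has negligible probability.
Since $M$ is arbitrary, $\PP(|\xi(U)|>\gamma)$ is negligible.
So is $\EE(|\xi(U)|-\gamma)_+$, by Cauchy--Schwarz and $\EE\xi(U)^2\le1/K$.

\paragraph{Step 2: large predictions on small causes are rare.}
Fix $s,L>0$ and put $t=s+3\gamma$.
Let
\[
A=\{(x,u):|x|\le s,\ |u|\le L,\ |f(x,x+u)|>t\}.
\]
We show that the Lebesgue measure of $A$ tends to zero.
Let $h=Y/f-1$ when $|f|>t$, and $h=0$ otherwise.
Then $|h|\le1+|Y|/t$, and invariance gives $\EE_vh=0$ for $v\in\Etr$.
By Lemma~\ref{lem:extrapolate} and $m/K^2\to\infty$, the quantity $\EE h$ is negligible.

Eventually $\psi(L+1)\le(L+1)^\beta\Psi\le K$, so \eqref{eq:xi} gives $|\eta|\le t-2\gamma$ on $A$.
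Hence
\[
t\,\EE h\le\EE[\,|\eta|-t;\ |f|>t\,]\le-2\gamma\,\PP((X_1,U)\in A)+\EE(|\eta|-t)_+ .
\]
Furthermore,
\[
\EE(|\eta|-t)_+\le\EE(|X_1|-s-2\gamma)_++\EE(|\xi(U)|-\gamma)_+ .
\]
The first term on the right is at most $e^{-K(s+2\gamma)^2/2}$, and the second is negligible.
Therefore $\PP((X_1,U)\in A)=O(e^{-K(s+2\gamma)^2/2})$.
On the other hand, by \eqref{eq:q} and $\Psi=o(K)$, the density of $(X_1,U)$ on $A$ is at least $e^{-Ks^2/2-o(K)}$.
Dividing the two bounds proves the claim.

\paragraph{Step 3: back to the training environments.}
For $v\in[1,2]$, the pair $(X_1,U)$ has density at most one and uniformly bounded second moments.
If $s-\gamma<|X_1|\le s$ and $|f|>|X_1|+4\gamma$, then $|f|>s+3\gamma$.
Apply Step~2 with $s=\gamma,2\gamma,\dots,\lceil L/\gamma\rceil\gamma$, and then let $L\to\infty$.
This gives
\[
\max_{v\in\Etr}\PP_v(|f|>|X_1|+4\gamma)\to0 .
\]
By invariance and Jensen's inequality, $\EE_vf^4\le\EE_vY^4\le48$ for $v\in\Etr$.
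Thus
\[
\EE_v(f^2-X_1^2)_+\le8\gamma\,\EE_v|X_1|+16\gamma^2+\big(48\,\PP_v(|f|>|X_1|+4\gamma)\big)^{1/2}.
\]
Since $\gamma$ is arbitrary, the proof is complete.\qed

\subsection{Proof of Corollary~\ref{cor:ood}}

By \eqref{eq:pyth}, the predictor of Theorem~\ref{thm:main}(i) has zero IRMv1 penalty.
Both infima are therefore at most $\alpha\sum_vv$.
It follows that $\sum_vR^v(f)\le2\alpha\sum_vv$, so $R^v(f)\le2\alpha v$ for some $v\in\Etr$.
Replacing $\epsilon$ by $-\epsilon$ shows that the law of $(X,Y)$ in the mirror of $v$ is the law of $(X,Y-2\epsilon)$ in environment $v$.
By the triangle inequality, the mirror risk is
\[
\EE_v(f-Y+2\epsilon)^2\ge\big(2\sqrt v-\sqrt{2\alpha v}\big)^2 ,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:infinite}}

Fix $v\in\mathcal E$, and apply Theorem~\ref{thm:main}(ii) to ever larger finite subsets of $\mathcal E$ that contain $v$.
We obtain $\EE_v(f^2-X_1^2)_+=0$.
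The density of $X$ is positive, so $|f|\le|X_1|$ almost everywhere.

Suppose that $R^v(f)\le v$.
Then \eqref{eq:pyth} forces $|f|=|X_1|$ almost everywhere.
For a bounded Borel set $I\subset(0,\infty)$, let $h=(Y-f)\sgn(f)\one\{|f|\in I\}$.
Almost surely, in every environment,
\[
h=\big(\epsilon\sgn f-2|X_1|\,\one\{f\ne X_1\}\big)\one\{|X_1|\in I\}.
\]
Invariance and Lemma~\ref{lem:extrapolate}, with $m\to\infty$, give $\EE_{1/K}h=0$ for all integers $K\ge1$.
Since $I$ is arbitrary, we may condition on $|X_1|$.
For almost every $x>0$ and all such $K$,
\[
x\sum_{x'\in\{x,-x\}}\int\one\{f(x',x'+u)\ne x'\}\,q_K(u)\,du\le\EE_{1/K}|\epsilon|\le K^{-1/2},
\]
where $q_K$ is the density of $U$ in environment $1/K$.
As $K\to\infty$, we have $q_K\to p$ in $L^1$.
Since $p$ is positive, $f=X_1$ almost everywhere.\qed

\subsection{Proof of Theorem~\ref{thm:extra}}

Put $T=5k^{1/4}$ and $M=T+2$, and let $\mathcal G=\{M<\|X_3\|<M+k\}$.
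Let $\delta>0$ be small, to be chosen depending only on $k$.
Take $\sigma$ so large that the rescaled noise has $\EE|N|\le\delta$.
For $|z|\le T$, let $Q(z)$ be $z$ rounded toward zero to a multiple of $\delta$.
For $|z|>T$, let $Q(z)=0$.
Below, $t$ ranges over the finitely many nonzero values of $Q$.

\paragraph{Step 1: the bias as a function of the radius.}
Let $r_t(y)=(y-t)\,\PP(Q(y+N)=t)$.
Then $\sum_t|r_t(y)|\le\delta+\EE|N|\le2\delta$.
Let $S=\|(X_1,X_3)\|$.
Given $S=s$, the vector $(X_1,X_3)$ is uniform on a sphere, whatever the value of $v$.
Therefore
\[
\bar r_t(s)=\EE[\,r_t(\sqrt2X_1)\one_{\mathcal G}\mid S=s\,]
\]
does not depend on $v$.
Since $(Y,X_3)$ has the law of $(\sqrt2X_1,X_3)$,
\begin{equation}\label{eq:radial}
\EE_v[Y-t;\ \mathcal G,\ Q(X_2)=t]=\EE_v\,\bar r_t(S)\qquad\text{for all }v>0 .
\end{equation}
By symmetry, we also have $\EE_v[Y;\mathcal G,Q(X_2)=0]=0$.

\paragraph{Step 2: repairing each sphere.}
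Consider the sets $\mathcal D_\pm=\{\|X_3\|\le M,\ \pm X_1\ge T+1\}$.
They are disjoint from $\mathcal G$, and they meet each sphere of radius $s\ge M$ in two polar caps.
The probability $\PP(\mathcal D_\pm\mid S=s)$ is positive and continuous on $[M,\infty)$, and is of exact order $s^{-k}$ as $s\to\infty$.
The probability $\PP(\mathcal G\mid S=s)$ vanishes for $s\le M$ and is $O(s^{-k})$.
So, for $\delta$ small enough and all $s$,
\begin{equation}\label{eq:room}
\sum_t|\bar r_t(s)|\le2\delta\,\PP(\mathcal G\mid S=s)\le\PP(\mathcal D_\pm\mid S=s).
\end{equation}

On each sphere, go through the values $t$ in a fixed order and cut consecutive bands of latitude, starting from the poles.
Cut the band for $t$ from $\mathcal D_+$ if $\bar r_t(s)<0$, and from $\mathcal D_-$ if $\bar r_t(s)>0$.
Leave it empty if $\bar r_t(s)=0$.
Make it just wide enough that
\begin{equation}\label{eq:band}
\EE[(X_1-t)\one_{\mathrm{band}}\mid S=s]=-\bar r_t(s).
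\end{equation}
We have $\pm(X_1-t)\ge1$ on $\mathcal D_\pm$, and the conditional law of $X_1$ is atomless.
Hence the band uses conditional probability at most $|\bar r_t(s)|$, and by \eqref{eq:room} there is room for all the bands.
Each endpoint is the first passage point of a continuous monotone function that depends measurably on $s$, so it is Borel in $s$.
Let $\mathcal C_t$ be the union over all spheres of the bands for $t$, and define
\[
f=\begin{cases}
Q(X_2)&\text{on }\mathcal G,\\
t&\text{on }\mathcal C_t,\\
X_1&\text{elsewhere.}
\end{cases}
\]

All these regions are determined by $(X_1,X_3)$, and $\EE_v[Y\mid X_1,X_3]=X_1$.
Let $\phi$ be bounded and Borel.
The last region contributes zero to $\EE_v[(Y-f)\phi(f)]$.
By \eqref{eq:radial} and \eqref{eq:band}, the contributions of $\mathcal G$ and of the sets $\mathcal C_t$ cancel.
Thus $f$ is invariant across all $v>0$.

\paragraph{Step 3: the risk.}
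Let $v\in[1,2]$.
The union of the sets $\mathcal C_t$ has probability at most $2\delta$, and $\EE_vX_1^4\le12$.
Since $\mathcal G$ is independent of $(X_1,X_2)$,
\[
\EE_vf^2\ge\PP_v(\mathcal G)\,\EE_vQ(X_2)^2+(1-\PP_v(\mathcal G))\,v-\sqrt{24\delta}.
\]
As $\delta\to0$, uniformly over $v\in[1,2]$ and over noises with $\EE|N|\le\delta$,
\[
\EE_vQ(X_2)^2\to\EE_v[Y^2;|Y|\le T]\ge v\,(2-24/T^2).
\]
By \eqref{eq:pyth}, $R^v(f)/v\le\kappa_k'+o(1)$, where
\[
\kappa_k'=1-\Big(1-\frac{24}{T^2}\Big)\min_{v\in[1,2]}\PP_v(\mathcal G)\in(0,1).
\]
As $k\to\infty$, the norm $\|X_3\|$ concentrates around $\sqrt{vk}$, so $\kappa_k'\to0$.
Take $\kappa_k=\sqrt{\kappa_k'}$ and choose $\delta$ small enough.\qed

\end{document}
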